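\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tk}{\tilde{\kappa}}
\newcommand{\ke}{\kappa_{\mathrm{eff}}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tz}{\tilde{z}}
\newcommand{\Si}{\Sigma^{-1}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Single-Pass Acceleration\\ for Generalized Linear Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit streaming generalized linear prediction, for which \citet{cdf} showed that two nested
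momentum loops give an accelerated optimization error together with the optimal statistical error.
We give a short, self-contained proof of their main theorem, for the same algorithm and under the
same assumptions. In the inner loop, one potential inequality and one telescoping identity replace
the analysis of the stationary covariance. In the outer loop, a change of metric removes the bias of
the inner solver, so that Nesterov's argument applies with unbiased gradients. The proof also removes
the logarithmic factors from the required length of the inner loop.
\end{abstract}

\section{Introduction}
Generalized linear prediction is the problem
\begin{equation}
  \min_{x\in\R^d}F(x)=\E_{(a,b)\sim\cD}\,\ell(a^\top x,b),\tag{GLP}\label{eq:glp}
\end{equation}
where the loss $\ell$ is smooth and strongly convex in its first argument, with condition number
$\alpha$. A streaming algorithm sees each sample once and spends $O(d)$ time on it.
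\citet[Theorem~1]{cdf} proved that momentum accelerates such algorithms even when the loss is not
quadratic and the model is mis-specified. Most of their proof concerns the covariance matrices of the
iterates. We show that scalar inequalities suffice.

\subsection{Review: Previous Results}
\paragraph{Linear Regression.}
\citet{jain} reduced the optimization cost of streaming least squares from $\kappa$ to
$\sqrt{\kappa\tk}$, up to logarithms, where $\kappa$ and $\tk$ are the condition numbers of the data
defined in Section~\ref{sec:assumptions}. They split the iterates into a bias process and a variance
process. The first is controlled by a potential function, and the second through its stationary
covariance.

\paragraph{Generalized Linear Prediction.}
The algorithm SADA of \citet{cdf} runs that method inside an outer momentum loop. Its inner problems
are mis-specified, so the noise covariance need not commute with the data covariance $\Sigma$. Their
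proof, the only earlier one we know, expands the covariance of the variance process into a series of
layers. It bounds powers of the momentum matrix in three spectral regimes, solves a stationary
equation, and sums over the layers. The bias process is treated separately and then carried through
the outer loop as a gradient error.

\subsection{Our Results and Implications}
Theorem~\ref{thm:main} recovers the risk bound of \citet{cdf} in full. Its proof consists of three
lemmas and uses no outside result beyond elementary convexity and probability. Two observations
account for the saving.

\begin{enumerate}
\item[(i)] \emph{The inner gradients telescope.} The sum of the two momentum sequences changes by a
fixed multiple of the stochastic gradient at each step. The tail average is therefore a martingale
plus two boundary terms. The potential that earlier proofs reserve for the bias process bounds all
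three, once it is applied to the actual iterates. This eliminates the bias--variance split, the
spectral cases, the stationary covariance and the layers.
\item[(ii)] \emph{The inner bias is a preconditioner.} The expected displacement produced by an inner
loop is the step size times a fixed symmetric matrix applied to $-\nabla F$. In the corresponding
metric the outer gradients are exactly unbiased. This eliminates the analysis of inexact acceleration.
\end{enumerate}

Because of (ii), the inner loop needs only constant relative accuracy. Its length can then be a
constant multiple of $\sqrt{\tk/(\mu\eta)}$, where $\eta$ is the inner step size and
$\mu=\lambda_{\min}(\Sigma)$. The earlier proof uses two additional logarithmic factors.

\paragraph{Notations.}
For $A\succ0$, put $\langle u,v\rangle_A=u^\top Av$ and $\|u\|_A^2=u^\top Au$; we omit the subscript
when $A=I$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants only.

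\section{Related Work}
\paragraph{Stochastic Approximation.}
Writing an averaged iterate as a martingale plus boundary terms is a classical device in the theory
of averaging \citep{pj,mb,mou}. Auxiliary sequences that take plain gradient steps are likewise
familiar for momentum methods \citep{gfj}. Our inner potential is due to \citet{jain}, and versions of
it appear in \citet{even} and \citet{cdf}. What we add is that this potential, with its dissipation
term retained, bounds every term of the telescoping identity at the right scale.
\citet{meterez} simplify a different analysis, that of averaged SGD without momentum for
well-specified Gaussian regression.

\paragraph{Momentum Acceleration and Preconditioning.}
Our outer potential is the usual one for Nesterov's method \citep{nesterov}. Stochastic versions of
that argument cover decreasing step sizes \citep{lo}, noise proportional to the gradient \citep{cnk},
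and variance proportional to the excess risk \citep{ijll}. Viewing a fixed number of linear iterations
as a preconditioner is standard in numerical linear algebra \citep{jmp}. For polynomial
preconditioners and linear inner solvers in optimization, see \citet{dr}, \citet{cw} and
\citet{surrogate}. We apply this view to the mean of a stochastic inner loop.

\section{Problem Setup}
\subsection{Assumptions}\label{sec:assumptions}
We work under the three assumptions of \citet{cdf}. Primes denote derivatives of $\ell$ in its first
argument.

\begin{assumption}[Loss]\label{as:loss}
$0<\mu_\ell\le\ell''\le L_\ell$. We put $\alpha=L_\ell/\mu_\ell$.
\end{assumption}
\begin{assumption}[Second Moment]\label{as:second}
$\Sigma=\E[aa^\top]$ is finite and $\mu=\lambda_{\min}(\Sigma)>0$.
\end{assumption}
\begin{assumption}[Fourth Moment]\label{as:fourth}
$\E[\|a\|^2aa^\top]\preceq R^2\Sigma$ and $\E[\|a\|_{\Si}^2aa^\top]\preceq\tk\Sigma$. We put
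$\kappa=R^2/\mu$.
\end{assumption}

\subsection{Summary of Problem-Dependent Quantities}
Let $x^*$ solve \eqref{eq:glp}, and write
\[
  \Delta(x)=F(x)-F(x^*),\qquad H=L_\ell\Sigma,\qquad Q=\E[\ell'(a^\top x^*,b)^2aa^\top].
\]
We may assume $\tr Q<\infty$, since otherwise the risk bound is vacuous. Taking expectations in
Taylor's inequalities for $\ell$ shows that $\nabla F(x)=\E[\ell'(a^\top x,b)a]$, and that $F$ is
$\mu_\ell$-strongly convex and $L_\ell$-smooth in $\|\cdot\|_\Sigma$. In particular,
\begin{equation}
  \mu_\ell\|x-x^*\|_\Sigma^2\le2\Delta(x),\qquad
  \|\nabla F(x)\|_{\Si}^2\le2L_\ell\Delta(x).\label{eq:basic}
\end{equation}

Fix a step size $0<\eta\le1/(16R^2)$. We measure the inner stochastic gradients in a single norm, given by
\begin{equation}
  N=\Si+16\eta\tk I,\qquad\text{for which}\qquad
  \E[\|a\|_N^2aa^\top]\preceq2\tk\Sigma.\label{eq:N}
\end{equation}
The statistical and mis-specification terms are then two parts of one trace:
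\begin{equation}
  \frac{\tr(NQ)}{\mu_\ell}=\alpha\tr(H^{-1}Q)+\frac{16\alpha\eta\tk\tr Q}{L_\ell}.\label{eq:trace}
\end{equation}
Finally, let $\Gamma\ge0$ be any constant such that
\begin{equation}
  \E\big[(\ell'(a^\top x,b)-\ell'(a^\top x^*,b))^2\|a\|_N^2\big]\le2L_\ell\Gamma\Delta(x)
  \quad\text{for all }x,\label{eq:Gamma}
\end{equation}
and put $\ke=\Gamma+4\tk$. By \eqref{eq:N}, the left side is at most
$2\tk L_\ell^2\|x-x^*\|_\Sigma^2$. So by \eqref{eq:basic} we can always take $\Gamma=2\alpha\tk$, and
then $\ke\le6\alpha\tk$.

\section{Stochastic Accelerated Data-Dependent Algorithm}
We recall SADA from \citet{cdf}.

\paragraph{Inner Loop.}
Given $x_0=z_0$ and an even number $T$, iterate for $t=1,\dots,T$
\begin{equation}
  y_{t-1}=\frac{x_{t-1}+\theta z_{t-1}}{1+\theta},\qquad
  x_t=y_{t-1}-\eta g_t,\qquad
  z_t=\theta y_{t-1}+(1-\theta)z_{t-1}-\gamma g_t,\label{eq:inner}
\end{equation}
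and return the tail average $\bar x=\frac2T\sum_{t=T/2+1}^Tx_t$.

\paragraph{Outer Loop.}
Start from $\tx_{-1}=\tx_0$. For $k=1,\dots,K$, set
$\ty_{k-1}=\tx_{k-1}+\beta_k(\tx_{k-1}-\tx_{k-2})$. Run the inner loop from $x_0=z_0=\ty_{k-1}$ on
fresh independent samples $(a_t,b_t)\sim\cD$, with
\[
  g_t=\big(h_k\ell'(a_t^\top\ty_{k-1},b_t)+a_t^\top(y_{t-1}-\ty_{k-1})\big)a_t,
\]
and let $\tx_k=\bar x$. The output $\tx_K$ uses $n=KT$ samples.

\section{Convergence Result and Algorithmic Complexity}
\paragraph{Hyperparameter Choice.}
The step sizes and momenta are those of \citet{cdf}, whose $\tilde\theta_k$ is our $\tau_k$:
\begin{gather}
  \eta\le\frac1{16R^2},\qquad\gamma=\frac14\sqrt{\frac{\eta}{\tk\mu}},\qquad
  \theta=\frac14\sqrt{\frac{\mu\eta}{\tk}},\label{eq:par-in}\\
  h_k=\frac{2\alpha\tau_k^2}{L_\ell},\qquad\beta_k=\frac{1-\tau_k}{1+\tau_k},\qquad
  \frac1{\tau_k}=\frac1{\tau_{\max}}+\frac{\max\{k-K/2,0\}}4.\label{eq:par-out}
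\end{gather}
The last formula also defines $\tau_0=\tau_{\max}$. We require
\begin{equation}
  T\ge180\sqrt{\frac{\tk}{\mu\eta}}=\frac{45}\theta,\qquad
  0<\tau_{\max}\le\min\Big\{\frac1{\sqrt{12\alpha}},\ \frac{T}{2500\,\alpha\ke}\Big\}.\label{eq:cond}
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:loss}--\ref{as:fourth} and \eqref{eq:par-in}--\eqref{eq:cond}, for every
$K\ge1$ the output of SADA satisfies
\begin{equation}
  \E\Delta(\tx_K)\le2e^{-3K\tau_{\max}/20}\Delta(\tx_0)+\frac{96000\tr(NQ)}{\mu_\ell n}.
  \label{eq:explicit}
\end{equation}
In particular, with $\Gamma=2\alpha\tk$ and
$\tau_{\max}\asymp\min\{1/\sqrt\alpha,\,T/(\alpha^2\tk)\}$ chosen within \eqref{eq:cond}, there is a
universal $c_0>0$ such that
\begin{equation}
  \E\Delta(\tx_K)\lesssim
  \exp\Big(-\frac{c_0K}{\sqrt\alpha+\alpha^2\tk/T}\Big)\Delta(\tx_0)
  +\frac{\alpha\tr(H^{-1}Q)}n+\frac{\alpha\eta\tk\tr Q}{L_\ell n}.\label{eq:main}
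\end{equation}
\end{theorem}

\begin{corollary}[Sample Complexity]\label{cor:complexity}
Let $\varepsilon>0$ and $\iota=1+\ln(1+\Delta(\tx_0)/\varepsilon)$. For suitable $K$, $T$ and $\eta$,
SADA attains $\E\Delta(\tx_K)\le\varepsilon$ with $O(n_0)$ samples, where
\[
  n_0=\big(\sqrt{\alpha\kappa\tk}+\alpha^2\tk\big)\iota+\frac{\alpha\tr(H^{-1}Q)}\varepsilon
  +\Big(\frac{\alpha^2\tk^2\iota^2\tr Q}{L_\ell\mu\varepsilon}\Big)^{1/3}.
\]
\end{corollary}

\begin{remark}[Comparison with the Original Statement]
Inequality \eqref{eq:main} is Theorem~1 of \citet{cdf}. In place of our constant $180$, their
condition on $T$ has the factor $\ln(\lambda_{\max}(\Sigma)/\mu)\ln(4/\tau_K^2)$.

Their appendix refines the bound using constants $B$ and $L$ that play the role of $\Gamma$ in
\eqref{eq:Gamma} for the norms $\|a\|$ and $\|a\|_{\Si}$. Taking $\Gamma=L+16\eta\tk B$ covers this
case. Indeed, their $L_{\mathrm{eff}}=160(6L+7\tk+16\eta\tk B)$ is at least $160\ke$, so their value
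$\tau_{\max}=\min\{1/\sqrt{12\alpha},\,T/(12\sqrt2\,\alpha L_{\mathrm{eff}})\}$ satisfies
\eqref{eq:cond}. Thus \eqref{eq:explicit} gives the refined bound too, up to the values of the
universal constants, which we have not optimized.
\end{remark}

\section{Proof Sketch}
We state the three lemmas here. Their complete proofs are in Appendices~\ref{app:inner}
and~\ref{app:outer}.

\subsection{Part I: Analysis of Inner Loop}
The first lemma concerns least squares with the minimizer placed at the origin. The residual $r$ may
depend on $a$, so mis-specification is allowed.

\begin{lemma}[Tail Average]\label{lem:inner}
Let $a$ satisfy Assumptions~\ref{as:second} and~\ref{as:fourth}. Let $(a_t,r_t)$ be independent copies
of a pair $(a,r)$ with $\E[ra]=0$ and $s=\E[r^2\|a\|_N^2]<\infty$. Run \eqref{eq:inner} with
parameters \eqref{eq:par-in} and $g_t=(a_t^\top y_{t-1}+r_t)a_t$, from a deterministic point
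$x_0=z_0=e$. Then for every even $T\ge2$,
\[
  \E\|\bar x\|_\Sigma^2\le\frac{80\|e\|_\Sigma^2}{(\theta T)^2}+\frac{100s}T.
\]
\end{lemma}

We use this lemma twice: with $r=0$ to bound the mean of the inner output, and with the actual
residual to bound its variance. To state the result, normalize the objective as
\[
  f=2\Delta/\mu_\ell,\qquad\text{so that}\qquad h_k\nabla F=\tau_k^2\nabla f.
\]
Let $\E_{k-1}$ denote expectation given the first $k-1$ outer iterations.

\begin{lemma}[Unbiased Step]\label{lem:step}
In the setting of Theorem~\ref{thm:main}, there is a deterministic symmetric matrix $M$, the same for
all $k$, with $\frac56\Sigma\preceq M\preceq\frac54\Sigma$ and
\[
  \tx_k=\ty_{k-1}-\tau_k^2(p_k+\nu_k),\qquad p_k=M^{-1}\nabla f(\ty_{k-1}),\qquad\E_{k-1}\nu_k=0.
\]
Moreover,
\[
  \E_{k-1}\|\nu_k\|_M^2\le\tfrac1{16}\|p_k\|_M^2+\sigma^2+\Lambda f(\ty_{k-1}),
  \quad\text{where}\quad
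  \sigma^2=\frac{2000\tr(NQ)}{\mu_\ell^2T},\quad\Lambda=\frac{1000\,\alpha\ke}T.
\]
\end{lemma}

\subsection{Part II: Analysis of Outer Loop}
The vector $p_k$ is the gradient of $f$ for the inner product $\langle\cdot,\cdot\rangle_M$. The outer
loop is therefore Nesterov's method with unbiased gradients, and we use its usual potential,
\[
  \Phi_k=f(\tx_k)+\tfrac12\|\tz_k-x^*\|_M^2,\qquad\tz_k=\tx_{k-1}+(\tx_k-\tx_{k-1})/\tau_k.
\]

\begin{lemma}[Contraction]\label{lem:outer}
In the setting of Theorem~\ref{thm:main}, for $1\le k\le K$,
\[
  \E_{k-1}\Phi_k\le\big(1-\tfrac3{10}\tau_k\big)\Phi_{k-1}+\tfrac35\tau_k^2\sigma^2.
\]
\end{lemma}

Since $1/\tau_k$ grows by at most $\frac14<\frac3{10}$ per step, the noise accumulated in $\E\Phi_k$
stays of order $\tau_k\sigma^2$. At $k=K$ this is $O(\sigma^2/K)$, which gives the theorem.

\section{Discussions}
The mis-specification term has a simple origin in this proof. The inner potential measures $z_t$ in
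the $\Si$-norm and $x_t$ in the Euclidean norm. Noise entering $z_t$ produces $\tr(H^{-1}Q)$, and
noise entering $x_t$ produces $\eta\tk\tr Q$. Only these traces occur, so it never matters whether $Q$
commutes with $\Sigma$. We have not revisited the minimax lower bound of \citet{cdf} or their variants
of the algorithm.

\appendix

\section{Part I: Analysis of Inner Loop}\label{app:inner}
The choice \eqref{eq:par-in} gives $\theta=\mu\gamma$ and $\eta=16\tk\mu\gamma^2$. Jensen's inequality
and \eqref{eq:N} give $\Sigma N\Sigma\preceq\E[aa^\top Naa^\top]\preceq2\tk\Sigma$, that is,
$I+16\eta\tk\Sigma\preceq2\tk I$. Hence $\eta\Sigma\preceq I$ and $2\tk\ge1$, and so $\theta<1$.

\subsection{Proof of Lemma~\ref{lem:inner}}
\paragraph{Potential.}
Let $V_t=(\|x_t\|^2+\mu\|z_t\|_{\Si}^2)/(\mu\gamma^2)$. Fix $t$, write $x,y,z$ for the iterates with
index $t-1$, and let $\E'$ denote expectation given the first $t-1$ samples. Put
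$w=\theta y+(1-\theta)z$. Since $\E'g_t=\Sigma y$, expanding the squares of $x_t=y-\eta g_t$ and
$z_t=w-\gamma g_t$ gives
\begin{equation}
  \E'V_t=\frac{\|y\|^2+\mu\|w\|_{\Si}^2-2\theta\langle w,y\rangle}{\mu\gamma^2}
  -32\tk\|y\|_\Sigma^2+\E'\|g_t\|_N^2.\label{eq:expand}
\end{equation}
By convexity and $\mu\Si\preceq I$, we have
$\mu\|w\|_{\Si}^2\le\theta\|y\|^2+(1-\theta)\mu\|z\|_{\Si}^2$. From $\theta z=(1+\theta)y-x$ we get
$\theta w=y-(1-\theta)x$. The numerator in \eqref{eq:expand} is therefore at most
\[
  (1-\theta)\big(2\langle x,y\rangle-\|y\|^2+\mu\|z\|_{\Si}^2\big)
  \le\|x\|^2+\mu\|z\|_{\Si}^2=\mu\gamma^2V_{t-1}.
\]
Next, $(u+v)^2\le5u^2+\frac54v^2$ and \eqref{eq:N} give
$2\E'\|g_t\|_N^2\le20\tk\|y\|_\Sigma^2+\frac52s$. Adding $\E'\|g_t\|_N^2$ to both sides of
\eqref{eq:expand}, we obtain $\E'V_t+\E'\|g_t\|_N^2\le V_{t-1}+\frac52s$. We sum this over time and use
$V_0\le2\|e\|_\Sigma^2/\theta^2$:
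\begin{equation}
  \E V_t+\sum_{j=1}^t\E\|g_j\|_N^2\le W:=\frac{2\|e\|_\Sigma^2}{\theta^2}+\frac52sT
  \qquad(t\le T).\label{eq:budget}
\end{equation}

\paragraph{Telescoping.}
Let $\xi_t=g_t-\Sigma y_{t-1}$. Directly from \eqref{eq:inner},
\[
  x_t+z_t=x_{t-1}+z_{t-1}-(\eta+\gamma)g_t,\qquad\Sigma x_t=(I-\eta\Sigma)g_t-\xi_t.
\]
Sum over $T/2<t\le T$ and put $\Xi=\sum_{t=T/2+1}^T\xi_t$. Then
\[
  \frac T2\Sigma\bar x=(I-\eta\Sigma)\frac{(x_{T/2}+z_{T/2})-(x_T+z_T)}{\eta+\gamma}-\Xi.
\]
Now take $\Si$-norms. The matrix $I-\eta\Sigma$ is a contraction in this norm, and
$\|x_t+z_t\|_{\Si}^2\le2\gamma^2V_t$. With the Cauchy--Schwarz inequality, this gives
\[
  \frac{T^2}4\|\bar x\|_\Sigma^2\le\Big(\sqrt{2V_{T/2}}+\sqrt{2V_T}+\|\Xi\|_{\Si}\Big)^2
  \le5\big(V_{T/2}+V_T+\|\Xi\|_{\Si}^2\big).
\]
Each $\xi_t$ is $g_t$ minus its conditional mean, so
$\E\|\Xi\|_{\Si}^2=\sum_{t>T/2}\E\|\xi_t\|_{\Si}^2\le\sum_{t\le T}\E\|g_t\|_N^2$. By
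\eqref{eq:budget} at times $T/2$ and $T$, the right side of the last display has expectation at most
$10W$. Thus $\E\|\bar x\|_\Sigma^2\le40W/T^2$, as claimed.\qed

\subsection{Proof of Lemma~\ref{lem:step}}
\paragraph{Metric.}
In the setting of Lemma~\ref{lem:inner}, the means of the iterates obey \eqref{eq:inner} with $g_t$
replaced by $\Sigma\,\E y_{t-1}$. Hence $\E\bar x=Pe$, where $P$ is a polynomial in $\Sigma$ whose
coefficients depend only on $\eta,\gamma,\theta,T$. Since $\theta T\ge45$, we have
$80/(\theta T)^2\le1/25$. Lemma~\ref{lem:inner} with $r=0$ and Jensen's inequality now give
$\|Pe\|_\Sigma\le\frac15\|e\|_\Sigma$ for all $e$. So the eigenvalues of $P$ lie in
$[-\frac15,\frac15]$, and
\[
  M=\Sigma(I-P)^{-1}
\]
is symmetric and satisfies $\frac56\Sigma\preceq M\preceq\frac54\Sigma$.

\paragraph{Mean.}
Condition on the first $k-1$ outer iterations. Write $\ty=\ty_{k-1}$ and set
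\[
  e=h_k\Si\nabla F(\ty)=\tau_k^2\Si Mp_k,\qquad u=\ty-e,\qquad r=h_k\ell'(a^\top\ty,b)-a^\top e.
\]
Then $\E[ra]=0$, and the gradient used by SADA is $g_t=(a_t^\top(y_{t-1}-u)+r_t)a_t$. After
subtracting $u$ from all inner iterates, we are in the setting of Lemma~\ref{lem:inner}. Therefore
\[
  \E_{k-1}\tx_k=u+Pe=\ty-(I-P)e=\ty-\tau_k^2p_k,
\]
which says that $\E_{k-1}\nu_k=0$.

\paragraph{Variance.}
Split the residual as
\[
  r/h_k=\ell'(a^\top x^*,b)+\big(\ell'(a^\top\ty,b)-\ell'(a^\top x^*,b)\big)-a^\top\Si\nabla F(\ty).
\]
Apply $(v_1+v_2+v_3)^2\le4v_1^2+2v_2^2+4v_3^2$, then \eqref{eq:Gamma} and \eqref{eq:N}, and finally
\eqref{eq:basic}:
\begin{align*}
  s&\le h_k^2\big(4\tr(NQ)+4L_\ell\Gamma\Delta(\ty)+8\tk\|\nabla F(\ty)\|_{\Si}^2\big)\\
   &\le4h_k^2\big(\tr(NQ)+L_\ell\ke\Delta(\ty)\big)
   =\tau_k^4\big(16\tr(NQ)/\mu_\ell^2+8\alpha\ke f(\ty)\big).
\end{align*}
Also $\|e\|_\Sigma^2=\tau_k^4\|Mp_k\|_{\Si}^2\le\frac54\tau_k^4\|p_k\|_M^2$, because
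$\Si\preceq\frac54M^{-1}$. The variance of $\tx_k$ is at most its mean squared distance to $u$, so
Lemma~\ref{lem:inner} gives
\[
  \tau_k^4\,\E_{k-1}\|\nu_k\|_M^2\le\frac54\E_{k-1}\|\tx_k-u\|_\Sigma^2
  \le\frac{\|e\|_\Sigma^2}{20}+\frac{125s}T
  \le\tau_k^4\Big(\frac{\|p_k\|_M^2}{16}+\sigma^2+\Lambda f(\ty)\Big).
\]
Dividing by $\tau_k^4$ proves the lemma.\qed

\section{Part II: Analysis of Outer Loop}\label{app:outer}
Throughout this appendix we place the origin at $x^*$, and all norms and inner products are those of
$M$. The function $f$ is $2$-strongly convex and $2\alpha$-smooth in $\|\cdot\|_\Sigma$. In the metric
$M$ it is therefore $1$-strongly convex and $\frac{12}5\alpha$-smooth, with minimum $f(0)=0$.

\subsection{Proof of Lemma~\ref{lem:outer}}
Write $x,y,z$ for $\tx_{k-1},\ty_{k-1},\tz_{k-1}$, and drop the index $k$ from $\tau,\beta,p,\nu$. By
\eqref{eq:cond}, we have $\tau<\frac13$ and $\tau\Lambda\le\frac25$, and $f$ is
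$\frac1{5\tau^2}$-smooth. Put $w=x+(y-x)/\tau$. Lemma~\ref{lem:step} gives
\begin{equation}
  \tx_k=y-\tau^2(p+\nu),\qquad\tz_k=w-\tau(p+\nu).\label{eq:update}
\end{equation}

\paragraph{Varying Momentum.}
We first show that
\begin{equation}
  w=(1-\lambda)z+\lambda y\quad\text{for some }\lambda\in[\tfrac35\tau,\tau].\label{eq:convex}
\end{equation}
Let $v=x-\tx_{k-2}$ and $\delta=1/\tau-1/\tau_{k-1}\in[0,\frac14]$. Since $1/\tau-1=\beta/\tau+\beta$,
\[
  y=x+\beta v,\qquad w=x+(\beta/\tau)v,\qquad z=x+(\beta/\tau+\beta-\delta)v.
\]
So we can take $\lambda=(\beta-\delta)/(\beta/\tau-\delta)$. As $\beta/\tau>\beta>\frac12$, this
decreases in $\delta$. It equals $\tau$ at $\delta=0$, and at $\delta=\frac14$ it equals
\[
  \tau\,\frac{3-5\tau}{4-5\tau-\tau^2}
  =\frac35\tau+\frac{\tau(1-3\tau)(3-\tau)}{5(4-5\tau-\tau^2)}\ge\frac35\tau.
\]

\paragraph{Convexity.}
By \eqref{eq:convex}, $\|w\|^2\le(1-\frac35\tau)\|z\|^2+\tau\|y\|^2$. Since $p$ is the gradient of $f$
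at $y$, strong convexity gives
\[
  \tau\langle p,w\rangle=\tau\langle p,y\rangle+(1-\tau)\langle p,y-x\rangle
  \ge f(y)+\tfrac\tau2\|y\|^2-(1-\tau)f(x).
\]
Combining these two inequalities,
\begin{equation}
  \Psi:=f(y)-\tau\langle p,w\rangle+\tfrac12\|w\|^2\le\big(1-\tfrac35\tau\big)\Phi_{k-1}.\label{eq:Psi}
\end{equation}
Completing the square shows that $\Psi\ge f(y)-\frac12\tau^2\|p\|^2$, and smoothness gives
$\frac12\tau^2\|p\|^2\le\frac15f(y)$. Hence \eqref{eq:Psi} also yields $f(y)\le\frac54\Phi_{k-1}$.

\paragraph{Descent.}
In \eqref{eq:update}, bound $f(\tx_k)$ by smoothness and expand $\frac12\|\tz_k\|^2$. Using
Lemma~\ref{lem:step} and $\frac35\cdot\frac{17}{16}<1$, we get
\begin{align*}
  \E_{k-1}\Phi_k
  &\le\Psi-\tau^2\|p\|^2+\big(\tfrac1{10}+\tfrac12\big)\tau^2\big(\|p\|^2+\E_{k-1}\|\nu\|^2\big)\\
  &\le\big(1-\tfrac35\tau\big)\Phi_{k-1}+\tfrac35\tau^2\sigma^2+\tfrac35\tau^2\Lambda f(y).
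\end{align*}
The last term is at most $\frac35\tau\cdot\frac25\cdot\frac54\Phi_{k-1}=\frac3{10}\tau\Phi_{k-1}$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
The schedule \eqref{eq:par-out} satisfies $(1-\tau_k/4)\tau_{k-1}\le\tau_k$, so
\[
  \big(1-\tfrac3{10}\tau_k\big)\tau_{k-1}
  \le\big(1-\tfrac1{20}\tau_k\big)\big(1-\tfrac14\tau_k\big)\tau_{k-1}\le\tau_k-\tfrac1{20}\tau_k^2.
\]
Together with Lemma~\ref{lem:outer}, this gives
\[
  \E\Phi_k-12\sigma^2\tau_k\le\big(1-\tfrac3{10}\tau_k\big)\big(\E\Phi_{k-1}-12\sigma^2\tau_{k-1}\big).
\]
The first $\lfloor K/2\rfloor$ of $\tau_1,\dots,\tau_K$ equal $\tau_{\max}$, and the next is at least
$\tau_{\max}/2$. Thus $\sum_{k=1}^K\tau_k\ge K\tau_{\max}/2$. Also $\tau_K\le8/K$, and
$\Phi_0\le2f(\tx_0)$ by strong convexity, since $\tz_0=\tx_0$. Iterating, we find
\[
  \E f(\tx_K)\le\E\Phi_K\le2e^{-3K\tau_{\max}/20}f(\tx_0)+96\sigma^2/K.
\]
Multiplying by $\mu_\ell/2$ gives \eqref{eq:explicit}. Then \eqref{eq:main} follows from
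\eqref{eq:trace} and $1/\tau_{\max}\asymp\sqrt\alpha+\alpha^2\tk/T$.\qed

\subsection{Proof of Corollary~\ref{cor:complexity}}
Let $C$ be a large universal constant. Take $K=\lceil C\sqrt\alpha\,\iota\rceil$, let $T$ be the
smallest even integer that is at least $\max\{720\sqrt{\kappa\tk},\,Cn_0/K\}$, and set
$\eta=180^2\tk/(\mu T^2)$. Then $\eta\le1/(16R^2)$, the condition on $T$ in \eqref{eq:cond} holds, and
$Cn_0\le n\lesssim Cn_0$.

The first term of \eqref{eq:main} is at most $e^{-c_0C\iota/2}\Delta(\tx_0)$, which is at most
$e^{-c_0C/2}\varepsilon$ once $c_0C\ge2$. The second is at most $\varepsilon/C$. The third equals
$180^2\alpha\tk^2K^2\tr Q/(L_\ell\mu n^3)$, which is $O(\varepsilon/C)$. For $C$ large enough,
\eqref{eq:main} therefore gives $\E\Delta(\tx_K)\le\varepsilon$.\qed

\end{document}
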